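\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp bounds for the attainable coefficient of determination\\ of an MA($q$) model}
\author{Claude}
\date{Autonomous unpublished manuscript}
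\maketitle

\begin{abstract}
The spectral coefficient of determination $R_q^2$ of Dette and K\"uhnert is based on a truncated Fourier series, which can be negative and then belongs to no MA($q$) process. We determine how much of $R_q^2$ an actual MA($q$) model attains. The fraction is always at least $3/4$, and its infimum is $3/4+(3\pi^4/64+o(1))/\log^2q$. The largest shortfall is of order $(1-R_q^2)^{4/5}$ as $R_q^2\to1$, uniformly in $q$. The order selected by $R_q^2$ can be too small by any factor, and by a factor of sharp order $\delta^{-1/5}$ if a relative loss $\delta$ is tolerated. We also provide inference for the attainable fit.
\end{abstract}

\section{Introduction}

Approximating a stationary time series by a moving average of low order is a standard way to obtain a parsimonious model. To quantify the quality of such an approximation, \citet{DK} recently proposed the coefficient of determination
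\begin{equation}\label{eq:R}
R_q^2=\frac{\|P_qf\|^2}{\|f\|^2},\qquad q\ge0,
\end{equation}
where $f$ is the spectral density, $P_qf$ is the $q$th partial sum of its Fourier series, and $\|\cdot\|$ is the norm of $L^2([-\pi,\pi])$. They interpret $P_qf$ as the best MA($q$) approximation of $f$ and select the first order at which $R_q^2$ reaches a given level. However, $P_qf$ can take negative values, whereas the MA($q$) spectral densities form the convex cone $\mathcal M_q$ of \emph{nonnegative} cosine polynomials of degree at most $q$. The best fit attained by an MA($q$) model is therefore
\begin{equation}\label{eq:Q}
Q_q^2=1-\min_{p\in\mathcal M_q}\frac{\|f-p\|^2}{\|f\|^2}\;\le\;R_q^2 .
\end{equation}
The distinction does not affect tests of the exact MA($q$) hypothesis, since $Q_q^2=1$ if and only if $R_q^2=1$. For all other values it raises a question: \emph{what does $R_q^2$ guarantee about the fit of an actual moving average model?}

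It is classical that a truncated autocovariance sequence need not be nonnegative definite, and there are efficient algorithms for projecting onto $\mathcal M_q$ \citep[see, e.g.,][]{ML,SMM,AV}. In approximation theory, the error of positive approximation in $L^p$ has been bounded in terms of the smoothness of $f$, and counterexamples show that it is not bounded by a multiple of the unconstrained error \citep[see][for algebraic polynomials]{HKY96,HKY97}. We are not aware of a sharp comparison of \eqref{eq:R} and \eqref{eq:Q}. The closest result turns out to come from analytic number theory. It is the majorant principle
\begin{equation}\label{eq:maj}
\int_{-T}^T\Big|\sum_ja_j\mathrm e^{i\lambda_jt}\Big|^2\dd t\le3\int_{-T}^T\Big|\sum_jA_j\mathrm e^{i\lambda_jt}\Big|^2\dd t,\qquad |a_j|\le A_j,\quad\lambda_j\in\R,
\end{equation}
in which the constant $3$ is optimal; see \citet[Chapter~7]{Mon} and \citet{Logan}.

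In this paper, we answer the question by bounds that require no quantitative smoothness of $f$. We show that the worst ratio $Q_q^2/R_q^2$ is a function of the best constant in a discrete version of \eqref{eq:maj}, with $3$ corresponding to $3/4$, and we determine this constant to second order. We then find the largest possible value of $R_q^2-Q_m^2$, up to absolute constants, simultaneously for all orders $m\ge q$ and all values of $R_q^2$. This shows how far the order selected by $R_q^2$ can be from the order that is needed. Section~\ref{sec:main} contains the results, and all proofs are deferred to the appendix.

\section{Main results}\label{sec:main}

Let $\mathcal F$ be the class of spectral densities of the real linear processes
\begin{equation}\label{eq:lin}
X_k=\sum_{j\in\Z}\psi_j\varepsilon_{k-j},\qquad 0<\sum_{j\in\Z}|j||\psi_j|<\infty,
\end{equation}
driven by standard Gaussian white noise. This is the setting of \citet{DK}; Gaussianity matters only in Section~\ref{sec:inf}. By the Fej\'er--Riesz theorem, $\mathcal F$ contains all nonzero, nonnegative cosine polynomials. If $\Pi_q$ denotes the metric projection onto the closed convex cone $\mathcal M_q$, then
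\[
Q_q^2=\frac{\|\Pi_qf\|^2}{\|f\|^2},\qquad \Pi_qf=\Pi_qP_qf .
\]
The sequence $Q_q^2$ is nondecreasing, starts at $Q_0^2=R_0^2>0$, and tends to one because the Fej\'er means of $f$ are nonnegative. If $f$ is strictly positive, then $Q_q^2=R_q^2$ for all sufficiently large $q$. At the orders one would actually select, the two can differ even for the simplest processes.

\begin{example}
For the AR(1) process with coefficient $r\in(1/2,1)$, the function $\Pi_1f$ is a multiple of $1+\cos\lambda$, and
\[
R_1^2=(1+2r^2)\,\frac{1-r^2}{1+r^2},\qquad Q_1^2=\frac{2(1+r)^2}{3}\,\frac{1-r^2}{1+r^2}.
\]
For $r=0.8$, a value used in the simulations of \citet{DK}, this gives $R_1^2\approx0.500$ and $Q_1^2\approx0.474$. Further, $R_2^2\approx0.680$, while \eqref{eq:dualineq} below, applied to the even probability measure on $\{\cos\lambda=-2/5\}$, gives $Q_2^2<0.655$. At the level $2/3$, the coefficient $R_q^2$ thus selects $q=2$, although no MA(2) model reaches this level.
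\end{example}

\subsection{The attainable fraction}

The fraction of $R_q^2$ that is guaranteed for every process is
\[
\kappa_q=\inf_{f\in\mathcal F}\frac{Q_q^2}{R_q^2}.
\]
Clearly $\kappa_0=1$. For $q=1$ the ratio depends only on the first autocorrelation, and the formulas in the example give $\kappa_1=8/9$.

\begin{theorem}\label{thm1}
For all $f\in\mathcal F$ and $q\ge0$,
\begin{equation}\label{eq:34}
\tfrac34R_q^2\le Q_q^2\le R_q^2 .
\end{equation}
The constant $3/4$ cannot be improved. More precisely, as $q\to\infty$,
\begin{equation}\label{eq:kappa}
\kappa_q=\frac34+\frac{3\pi^4}{64\log^2q}\,\big(1+o(1)\big).
\end{equation}
\end{theorem}

\begin{remark}
We show that $\kappa_q=4\Lambda_q/(1+\Lambda_q)^2$, where $\Lambda_q$ is the smallest constant such that
\begin{equation}\label{eq:Lambda}
\sum_{|k|\le q}(\gamma_k-\gamma_k')^2\le\Lambda_q\sum_{|k|\le q}(\gamma_k+\gamma_k')^2
\end{equation}
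for all pairs of real autocovariance sequences. The bound $\Lambda_q\le3$ is the discrete form of \eqref{eq:maj} and follows from its classical proof. The main work lies in the expansion
\begin{equation}\label{eq:Lambdaexp}
\Lambda_q=3-\frac{3\pi^4}{8\log^2q}\,\big(1+o(1)\big),
\end{equation}
which appears to be new. It resembles the expansion of \citet{dBW} for finite sections of Hilbert's inequality, although \eqref{eq:Lambda} is an extremal problem over a cone and not an eigenvalue problem. The expansion is not meant as a numerical approximation for small $q$.
\end{remark}

\subsection{The shortfall at a given level}

In applications $R_q^2$ is often close to one, and then \eqref{eq:34} is too crude. One may also try to recover the reported fit by using a larger order $m$. The next result covers both situations.

\begin{theorem}\label{thm2}
For all $f\in\mathcal F$ and $q\ge1$,
\begin{equation}\label{eq:45}
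R_q^2-Q_q^2\le\tfrac{10}3\,(R_q^2)^{1/5}(1-R_q^2)^{4/5}.
\end{equation}
Further, there are absolute constants $c_1,C_1>0$ such that, for all $1\le q\le m$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:law}
c_1\,\mathcal E\le\sup\big\{R_q^2-Q_m^2\;\big|\;f\in\mathcal F,\ R_q^2=\rho\big\}\le C_1\,\mathcal E,
\qquad \mathcal E=\rho\,\frac qm\,\min\Big\{(1-\rho)^{4/5},\Big(\frac qm\Big)^4\Big\}.
\end{equation}
\end{theorem}

Taking $m=q$ shows that the exponent $4/5$ is optimal for each $q\ge1$. In particular, the true lack of fit $1-Q_q^2$ can exceed the reported value $1-R_q^2$ by an arbitrarily large factor. Nevertheless, the two tend to zero together, uniformly in $f$ and $q$.

\subsection{Order selection}

For a level $\nu\in(0,1)$, let
\[
q_\nu^*=\min\{q\ge0\mid R_q^2\ge\nu\},\qquad m_\nu^*=\min\{m\ge0\mid Q_m^2\ge\nu\}.
\]
The first is the order studied by \citet{DK}, and the second is the smallest order of a moving average model with fit at least $\nu$. Theorem~\ref{thm1} gives $m^*_{3\nu/4}\le q_\nu^*\le m_\nu^*$. There is, however, no upper bound for $m_\nu^*$ in terms of $q_\nu^*$ and $\nu$.

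\begin{corollary}\label{cor}
Let $\nu\in(0,1)$ and $q\ge1$. Then
\[
\sup\{m_\nu^*\mid f\in\mathcal F,\ q_\nu^*=q\}=\infty .
\]
Moreover, there are absolute constants $c_2,C_2>0$ such that
\[
c_2\,\delta^{-1/5}q\le\sup\{m^*_{(1-\delta)\nu}\mid f\in\mathcal F,\ q_\nu^*=q\}\le C_2\,\delta^{-1/5}q,
\]
where the upper bound holds for all $\delta\in(0,1)$ and the lower bound for $0<\delta\le c_2(1-\nu)$.
\end{corollary}

\subsection{Inference for the attainable fit}\label{sec:inf}

These results suggest estimating $Q_q^2$ and $m_\nu^*$ directly, which requires only one additional projection. Let $I_N(\lambda)=N^{-1}|\sum_{k=1}^NX_k\mathrm e^{-ik\lambda}|^2$ and $\lambda_j=2\pi j/N$, and put $\phi_0=1/\sqrt{2\pi}$ and $\phi_k(\lambda)=\cos(k\lambda)/\sqrt\pi$ for $k\ge1$. With the statistics
\[
\hat T_{N,k}=\frac2N\sum_{j=1}^{\lfloor N/2\rfloor}I_N(\lambda_j)\phi_k(\lambda_j),\qquad
\hat T_N=\frac1{\pi N}\sum_{j=1}^{\lfloor N/2\rfloor}I_N(\lambda_j)I_N(\lambda_{j-1})
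\]
of \citet{DK}, we define
\[
\hat p_q=\Pi_q\Big(\sum_{k=0}^q\hat T_{N,k}\phi_k\Big),\qquad \hat Q_q^2=\frac{\|\hat p_q\|^2}{\hat T_N}.
\]
The projection can be computed by semidefinite programming \citep{AV}. Although $\Pi_qf$ lies on the boundary of $\mathcal M_q$ whenever $Q_q^2<R_q^2$, the limit of $\hat Q_q^2$ is always Gaussian.

\begin{proposition}\label{prop}
Under \eqref{eq:lin}, for each $q\ge0$, we have $\sqrt N(\hat Q_q^2-Q_q^2)\stackrel d\to\mathcal N(0,\bar\sigma_q^2)$, where
\[
\bar\sigma_q^2=\frac{4\pi}{\|f\|^4}\Big(4\big\|f\,(\Pi_qf-Q_q^2f)\big\|^2+(Q_q^2)^2\|f^2\|^2\Big)>0 .
\]
Let $\hat\sigma_m$ be consistent for $\bar\sigma_m$ for each $m$, and let $z_\alpha$ be the standard normal $\alpha$-quantile. Then $\hat m=\min\{m\ge0\mid\hat Q_m^2>\nu+z_\alpha\hat\sigma_m/\sqrt N\}$ satisfies
\[
\lim_{N\to\infty}\mathbb P(\hat m<m_\nu^*)=0,\qquad\limsup_{N\to\infty}\mathbb P(\hat m>m_\nu^*)\le\alpha .
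\]
\end{proposition}

One obtains a suitable $\hat\sigma_q$ by expanding the square and inserting $\hat p_q$, $\hat Q_q^2$, $\hat T_N$ and the estimators of $\int f^2\phi_k\phi_l$, $\int f^3\phi_k$ and $\int f^4$ given in \citet[Section~2.1]{DK}.

\appendix
\section{Appendix}

\subsection{Notation and duality}

In Sections A.1--A.4, norms, convolutions and integrals without a differential refer to the probability measure $\dd x/2\pi$ on the circle, and functions are identified with measures accordingly. This changes neither $R_q^2$ nor $Q_q^2$. The letters $c,C$ denote positive absolute constants that may vary.

Let $\mathcal P$ be the set of finite, even, nonnegative measures on the circle. We write $\hat\mu(k)=\int\mathrm e^{-ikx}\dd\mu(x)$ and $P_q\mu=\sum_{|k|\le q}\hat\mu(k)\mathrm e^{ikx}$. For real even measures and a real even kernel $W$ with summable Fourier coefficients, put
\[
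[W;\mu,\mu']=\iint W(x-y)\,\dd\mu(x)\,\dd\mu'(y)=\sum_k\hat W(k)\hat\mu(k)\hat\mu'(k).
\]
The Fej\'er kernel is
\[
K_n(x)=\sum_k\Big(1-\frac{|k|}n\Big)_+\mathrm e^{ikx}=\frac{\sin^2(nx/2)}{n\sin^2(x/2)}.
\]

\begin{lemma}\label{lem}
For $f\in\mathcal F$ and $q\ge0$ there is $\mu\in\mathcal P$ such that $\Pi_qf=P_qf+P_q\mu$ and $\Pi_qf=0$ on $\supp\mu$. The number $D=\|P_q\mu\|$ satisfies
\begin{gather}
D^2=\|P_qf\|^2-\|\Pi_qf\|^2=-\langle P_qf,P_q\mu\rangle,\label{eq:dual}\\
-\langle P_qf,P_q\mu'\rangle\le D\,\|P_q\mu'\|\qquad\text{for all }\mu'\in\mathcal P.\label{eq:dualineq}
\end{gather}
Moreover, $\kappa_q=4\Lambda_q/(1+\Lambda_q)^2$.
\end{lemma}

\begin{proof}
The convex cone $P_q\mathcal P$ is closed by weak compactness, as $\hat\mu(0)$ is the mass of $\mu$. Its dual cone among the cosine polynomials of degree at most $q$ is $\mathcal M_q$. Hence the polar cone of $\mathcal M_q$ is $-P_q\mathcal P$. By \citet{Moreau}, every vector is the orthogonal sum of its projections onto a closed convex cone and onto the polar cone. Thus $P_qf=\Pi_qf-P_q\mu$ with $\int\Pi_qf\,\dd\mu=0$. This gives the statement on the support and \eqref{eq:dual}, and \eqref{eq:dualineq} follows from $\int\Pi_qf\,\dd\mu'\ge0$.

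The last claim is trivial for $q=0$. For $q\ge1$, let
\[
\theta_q=\sup_{\mu_1,\mu_2\in\mathcal P\setminus\{0\}}\frac{-\langle P_q\mu_1,P_q\mu_2\rangle}{\|P_q\mu_1\|\|P_q\mu_2\|}.
\]
The uniform distributions on $\{\mathrm e^{iqx}=1\}$ and $\{\mathrm e^{iqx}=-1\}$ show that $\theta_q\ge1/3$. Since $K_J*\mu_1\in\mathcal F$ and $P_q(K_J*\mu_1)\to P_q\mu_1$ as $J\to\infty$, \eqref{eq:dual} and \eqref{eq:dualineq} give $1-\kappa_q=\theta_q^2$. As the two measures can be rescaled separately, the denominator in $\theta_q$ may be replaced by $(\|P_q\mu_1\|^2+\|P_q\mu_2\|^2)/2$. By Herglotz's theorem, this means that $\theta_q=(\Lambda_q-1)/(\Lambda_q+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The function $4\Lambda/(1+\Lambda)^2$ decreases on $[1,\infty)$, and at $\Lambda=3$ it has value $3/4$ and derivative $-1/8$. By Lemma~\ref{lem}, it therefore suffices to prove $\Lambda_q\le3$ and \eqref{eq:Lambdaexp}. Steps 1--3 bound $\Lambda_q$ from above, and Steps 4--5 bound it from below. We put $n=q+1$ and $\ell=\log n$, and we write $P_+$ and $P_-$ for the orthogonal projections onto the frequencies $k\ge0$ and $k<0$.

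\medskip
\noindent{\it Step~1.} We follow the classical proof of \eqref{eq:maj}, but keep all remainder terms. Let $\mu_1,\mu_2\in\mathcal P$, $\tau=\mu_1+\mu_2$ and $\sigma=\mu_1-\mu_2$, normalized by $\|P_q\tau\|=1$, and set $\Delta=3-\|P_q\sigma\|^2$. With $K=K_n$, $t_k=\hat K(k)$ and $V(x)=1-\cos nx$, define $a,b\ge0$ and $E_1,E_2$ by
\[
a^2=\sum_{k<0}t_k\hat\tau(n+k)^2,\quad b^2=\sum_{k\ge0}t_k\hat\sigma(n+k)^2,\quad E_1=[K;\mu_1,\mu_2],\quad E_2=[KV;\sigma,\sigma].
\]
The kernel $3K-2KV$ has Fourier coefficients $t_{k-n}+t_k+t_{k+n}$, which equal $1$ for $|k|\le n$ and $t_{|k|-n}$ for $|k|\ge n$. Hence
\[
\|P_q\sigma\|^2=3[K;\sigma,\sigma]-2E_2-2b^2,\qquad 1=[K;\tau,\tau]+2a^2=[K;\sigma,\sigma]+4E_1+2a^2 .
\]
Since $0\le KV\le2K$, we have $E_1\ge0$ and $E_2\ge-2[KV;\mu_1,\mu_2]\ge-4E_1$. Consequently,
\begin{equation}\label{eq:deficit}
\Delta=6a^2+2b^2+12E_1+2E_2\ge6a^2+2b^2+4E_1\ge0 .
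\end{equation}
This proves $\Lambda_q\le3$. It also shows that $a^2$, $b^2$, $E_1$ and $|E_2|$ are at most $\Delta$.

\medskip
\noindent{\it Step~2.} Define the trigonometric polynomials $u_j=K*(\mathrm e^{-in\cdot}\mu_j)$, $F=u_1+u_2$ and $G=u_1-u_2$. As $\hat u_j(k)=t_k\hat\mu_j(n+k)$, we have
\begin{equation}\label{eq:ab}
\|P_-F\|\le a,\qquad\|P_+G\|\le b .
\end{equation}
We show that
\begin{equation}\label{eq:disj}
\int|u_1u_2|\le C\Delta,\qquad\big|\|G\|^2-1\big|\le C\Delta .
\end{equation}
Let $H=K*K\ge0$. For $|x|\le\pi$ we have $2V(x)/(nx^2)\le K(x)\le\pi^2/(nx^2)$. In the convolution defining $H(x)$, one of the two arguments has distance at least $|x|/2$ from $2\pi\Z$. Thus $H(x)\le8\pi^2/(nx^2)$, and $HV\le4\pi^2K$.

Put $B_j=\sum_{k=0}^nt_k(1-t_k)\hat\sigma(jn+k)^2$ for $j=0,1$, so that $B_1\le b^2$. The kernel $K-H$ has the nonnegative coefficients $t_k(1-t_k)$, and $t_{k-n}=1-t_k$ for $0\le k\le n$. It follows that
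\[
[K-H;\sigma,\sigma]=2B_0,\qquad[(K-H)V;\sigma,\sigma]=B_0-B_1 .
\]
The second identity gives
\[
B_0=B_1+E_2-[HV;\sigma,\sigma]\le B_1+E_2+2[HV;\mu_1,\mu_2]\le b^2+E_2+8\pi^2E_1\le C\Delta .
\]
Since $|u_j|\le K*\mu_j$, the first identity now yields
\[
4\int|u_1u_2|\le4[H;\mu_1,\mu_2]=4E_1-[K-H;\tau,\tau]+2B_0\le C\Delta .
\]
Finally, $\sum_kt_k\hat\sigma(n+k)^2=[K;\sigma,\sigma]-E_2$, and therefore $\|G\|^2=1-2a^2-4E_1-E_2-B_0-B_1$. This proves \eqref{eq:disj}.

\medskip
\noindent{\it Step~3.} We show that $\Delta\ge(3\pi^4/8-o(1))\ell^{-2}$, uniformly in $\mu_1,\mu_2$. We may assume $\Delta\le40\ell^{-2}$. By Step~2, $F$ is then almost analytic, $G$ is almost anti-analytic, and $G$ is close to $\pm F$. We test this against an analytic function built from the sign, an idea in the spirit of \citet{HS}.

Let $w=|u_1|^2-|u_2|^2$ and $s=\sign w$. Pointwise,
\begin{equation}\label{eq:pointwise}
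\max\big\{|F\bar G-w|,\ \big||F|^2-|w|\big|,\ \big||G|^2-|w|\big|\big\}\le4|u_1u_2|,
\end{equation}
so that $\int|w|=1+O(\ell^{-2})$. Put $r=1-1/(n\ell)$, and let $w_r$ and $s_r$ be the Poisson integrals of $w$ and $s$ at radius $r$. The degree of $w$ is at most $2n$. On such polynomials, the Fourier multiplier $|k|$ acts as $v\mapsto2n(v-K_{2n}*v)$, so its $L^1$-operator norm is at most $4n$. Expanding $r^{|k|}=\exp(|k|\log r)$ in a power series gives
\begin{equation}\label{eq:poisson}
0\le\int|w|(1-ss_r)=\int s\,(w-w_r)\le(r^{-4n}-1)\int|w|=O(\ell^{-1}).
\end{equation}

Let $\Phi$ be the function, analytic on a neighborhood of the closed unit disc, with $\re\Phi(0)=0$ and $\im\Phi=\frac\pi2s_r$ on the circle. The conjugate Poisson kernel has $L^1$-norm $\frac2\pi\log\frac{1+r}{1-r}$, and hence $|\re\Phi|\le\log(2n\ell)$ on the disc. Fix $\vartheta\in(0,\pi/2)$, on which the $O$-terms may now depend, and define
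\[
\eta=\frac{\vartheta}{\log(2n\ell)},\qquad h=\tan(\eta\Phi),\qquad Z^2=\int|h|^2|w| .
\]
Then $h$ is analytic in the disc and $\|h\|_\infty=O(1)$. The identity $\im\tan z=\frac12\tanh(2\im z)(1+|\tan z|^2)$ gives $\im h=\frac{\pi\eta}2s_r(1+|h|^2)+O(\ell^{-3})$ on the circle. Since $1-ss_r\ge0$, we obtain from \eqref{eq:disj}--\eqref{eq:poisson} that
\begin{equation}\label{eq:low}
\im\langle hF,G\rangle=\int w\im h+O(\ell^{-2})=\frac{\pi\eta}2(1+Z^2)+O(\ell^{-2}).
\end{equation}
On the other hand, $hP_+F$ is orthogonal to $P_-G$, so that
\[
\langle hF,G\rangle=\langle hF,P_+G\rangle+\langle hP_-F,G\rangle-\langle hP_-F,P_+G\rangle .
\]
By \eqref{eq:disj} and \eqref{eq:pointwise}, both $\|hF\|$ and $\|hG\|$ are at most $Z+O(\ell^{-1})$. As $a,b=O(\ell^{-1})$, \eqref{eq:ab} implies
\[
|\langle hF,G\rangle|\le(a+b)Z+O(\ell^{-2})\le\frac{a+b}2(1+Z^2)+O(\ell^{-2}).
\]
Comparison with \eqref{eq:low} gives $a+b\ge\pi\eta-O(\ell^{-2})$. By \eqref{eq:deficit} and the Cauchy--Schwarz inequality,
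\[
\Delta\ge6a^2+2b^2\ge\tfrac32(a+b)^2\ge\big(\tfrac32\pi^2\vartheta^2-o(1)\big)\ell^{-2}.
\]
Letting $\vartheta\uparrow\pi/2$, we conclude that $\liminf_{q\to\infty}\ell^2(3-\Lambda_q)\ge3\pi^4/8$.

\medskip
\noindent{\it Step~4.} For the converse, we construct new functions $F$ and $G$ for which these estimates are asymptotically sharp. We map the disc onto a strip, as in the spectral theory of the finite Hilbert transform \citep{KP}. Let
\[
\zeta(z)=\log\frac{1+iz}{1-iz},\qquad\omega(z)=(1+z^2)^{-1/2},\qquad|z|<1 .
\]
Then $|\im\zeta|<\pi/2$, and $\omega$ belongs to the Hardy space $H^1$. At $z=\mathrm e^{ix}$ we have $\zeta=y+is\pi/2$, where now $s=\sign\cos x$ and $y=-\operatorname{artanh}(\sin x)$. Moreover,
\[
|\dd y/\dd x|=2|\omega|^2=\cosh y,\qquad \mathrm e^{-ix}\bar\omega=s\omega,
\]
the latter because $\omega^2=\mathrm e^{-ix}/(2\cos x)$. Each of the arcs $\{s=\pm1\}$ is mapped bijectively onto $\R$ by $y$. Hence, for every function $\varphi$,
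\begin{equation}\label{eq:iso}
\|\omega\,\varphi(y,s)\|^2=\frac1{4\pi}\sum_{s=\pm1}\int_\R|\varphi(y,s)|^2\,\dd y .
\end{equation}

Fix a real, even, nonzero $\chi\in C_c^\infty(-1,1)$, on which the $O$-terms may depend, and put $\xi=\|\chi'\|_{L^2(\R)}/\|\chi\|_{L^2(\R)}$. For large $n$, let $L=\ell-7\log\ell$, and let $g$ be the positive multiple of $\chi(\cdot/L)$ with $\int_\R g^2\,\dd y=2\pi$. Define
\[
F=\omega\,\big(g(y)+\tfrac{i\pi}4s\,g'(y)\big),\qquad G=sF .
\]
Both functions are smooth and vanish near $x=\pm\pi/2$, and $F(-x)=\overline{F(x)}$. On their support, $|\dd y/\dd x|$ and $|\dd\omega/\dd x|/|\omega|$ are at most $\mathrm e^L$. Thus \eqref{eq:iso} gives
\begin{equation}\label{eq:Fnorm}
\|F\|^2=1+O(\ell^{-2}),\qquad\|F'\|=O(\mathrm e^L)=O(n\ell^{-7}).
\end{equation}

Let $g_0$ be obtained from $g$ by restricting its Fourier transform to $[-1,1]$. It is entire, real on $\R$ and bounded on horizontal strips. For $|v|\le\pi/2$ and $t\in\R$ we have $|\mathrm e^{-vt}\mathbf 1_{\{|t|\le1\}}-1+vt|\le Ct^2$, so Plancherel's theorem yields
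\[
\|g_0(\cdot+iv)-g-ivg'\|_{L^2(\R)}\le C\|g''\|_{L^2(\R)}=O(\ell^{-2}).
\]
The function $A=\omega\,g_0(\zeta)$ belongs to $H^1$ and has square integrable boundary values. Hence $P_-A=0$, and $B=\mathrm e^{-ix}\bar A$ satisfies $P_+B=0$. By \eqref{eq:iso}, up to errors of norm $O(\ell^{-2})$,
\[
A=\omega\,\big(g(y)+\tfrac{i\pi}2s\,g'(y)\big),\qquad B=s\omega\,\big(g(y)-\tfrac{i\pi}2s\,g'(y)\big).
\]
Since $\|\omega\,g'(y)\|=\xi/L$, it follows that
\begin{equation}\label{eq:FG}
\|P_-F\|\le\|F-A\|=\frac{\pi\xi}{4L}+O(\ell^{-2}),\qquad\|P_+G\|\le\|G-B\|=\frac{3\pi\xi}{4L}+O(\ell^{-2}).
\end{equation}

\medskip
\noindent{\it Step~5.} We turn $F$ and $G$ into measures. With $J=\lceil\ell^3\rceil$ and $F_j=|F|\mathrm e^{ij\arg F}$, let
\[
\tau(x)=|F(x)|\,K_J\big(nx+\arg F(x)\big)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)F_j(x)\mathrm e^{ijnx},\qquad\sigma=s\tau .
\]
The function $\tau$ is even and nonnegative, so $(\tau\pm\sigma)/2\in\mathcal P$. The map $z\mapsto|z|\mathrm e^{ij\arg z}$ has Lipschitz constant $\max(1,|j|)$. Hence $F_j$ and $sF_j$ are Lipschitz, and their derivatives have norm at most $\max(1,|j|)\|F'\|$.

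The part of a Lipschitz function $v$ at frequencies $|k|\ge M$ has norm at most $\|v'\|/M$. Taking $M=(|j|-1)n$, we see that each term with $|j|\ge2$ contributes a function of norm at most $2\|F'\|/n$ to $P_q\tau$ and to $P_q\sigma$. By \eqref{eq:Fnorm}, these contributions sum to $O(\ell^{-4})$. In the terms with $|j|\le1$, we remove the frequencies $|k|\ge n/2$ from $F_j$ and $sF_j$, at a cost of $O(\ell^{-7})$. The three terms then have disjoint spectra. Since $F_0=|F|$, $F_1=F$ and $F_{-1}=\bar F$, we obtain
\begin{align*}
\|P_q\tau\|^2&=\|F\|^2+2\|P_-F\|^2+O(\ell^{-3}),\\
\|P_q\sigma\|^2&=\|F\|^2+2\|P_-G\|^2+O(\ell^{-3})=3\|F\|^2-2\|P_+G\|^2+O(\ell^{-3}).
\end{align*}
Together with \eqref{eq:Fnorm} and \eqref{eq:FG}, this gives
\[
3-\Lambda_q\le6\|P_-F\|^2+2\|P_+G\|^2+O(\ell^{-3})\le\frac{3\pi^2\xi^2}{2L^2}+O(\ell^{-3}).
\]
Here $L/\ell\to1$, and $\xi$ can be taken arbitrarily close to $\pi/2$ by letting $\chi$ approximate $\cos(\pi y/2)$. Thus $\limsup_{q\to\infty}\ell^2(3-\Lambda_q)\le3\pi^4/8$, which proves \eqref{eq:Lambdaexp}.\hfill\qed

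\subsection{Proof of Theorem \ref{thm2}}

In Steps 1--3, let $\|f\|=1$, and let $\mu$ and $D$ be given by Lemma~\ref{lem} at the order $m$. Put $p=P_qf$, $v=P_mf-p$, $\rho=\|p\|^2$ and $\epsilon=q/m$. By \eqref{eq:dual},
\[
R_q^2-Q_m^2=D^2-\|v\|^2 .
\]
For the upper bounds it therefore suffices to estimate $D^2$, and we may assume that $\|v\|<D$. In particular, $\rho<1$.

\medskip
\noindent{\it Step~1.} We first prove \eqref{eq:45}. Let $n=m+1$ and $0<\eta\le\sqrt3$, and let $U$ be the density of the uniform distribution on $[-\eta/n,\eta/n]$. For $|x|\le\pi$ and $y=nx/2$,
\begin{equation}\label{eq:Fejerlow}
U*U(x)=\frac{\pi n}\eta\Big(1-\frac{|y|}\eta\Big)_+,\qquad K_n(x)\ge n\Big(1-\frac{y^2}3\Big)_+ .
\end{equation}
Hence $U*U\le(\pi/\eta)K_n$ and $\|U*\mu\|^2\le(\pi/\eta)[K_n;\mu,\mu]\le(\pi/\eta)D^2$. Since $f\ge0$, we have $\langle f,U*\mu\rangle\ge0$. Adding this to $D^2=-\int P_mf\,\dd\mu$ gives
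\begin{equation}\label{eq:smooth}
D^2\le\int(U*P_mf-P_mf)\,\dd\mu+D\sqrt{\pi(1-\rho)/\eta}.
\end{equation}
Now let $m=q$. As $0\le1-\hat U(k)\le\eta^2k^2/(6n^2)$, we obtain $D\le\eta^2\sqrt\rho/6+\sqrt{\pi(1-\rho)/\eta}$. For $\eta^5=9\pi(1-\rho)/(4\rho)$, this reads $D\le\frac56\eta^2\sqrt\rho$. If this value of $\eta$ exceeds $\sqrt3$, the same bound holds because $D\le\sqrt\rho$. Since $\frac{25}{36}(9\pi/4)^{4/5}<\frac{10}3$, \eqref{eq:45} follows.

\medskip
\noindent{\it Step~2.} Returning to $m\ge q$, we show that for every integer $j\ge1$,
\begin{equation}\label{eq:curv}
\frac1{m^2}\int|p''|\,\dd\mu\le CD\big(j^{-2}D+j^{1/2}\epsilon^{5/2}\sqrt\rho\big).
\end{equation}
Divide the circle into $8m$ half-open arcs $I$ of length $d=\pi/(4m)$. By \eqref{eq:Fejerlow}, $K_{m+1}\ge m/2$ on $[-d,d]$, so that
\begin{equation}\label{eq:mass}
\sum_I\mu(I)^2\le2D^2/m .
\end{equation}
We treat the even-numbered and the odd-numbered arcs separately. For each arc of the class with $\mu(I)>0$, choose a maximizer of $|p''|$ on $\bar I\cap\supp\mu$. This gives points $x_1<\dots<x_M$, which we extend by $x_{i+M}=x_i+2\pi$. Consecutive points are at least $d$ apart.

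For a real trigonometric polynomial $T$ of degree at most $m$, summing the inequalities $T(x_i)^2\le\int_{x_i}^{x_i+d}(T^2/d+2|TT'|)\,\dd x$ gives the large sieve bound $\sum_{i=1}^MT(x_i)^2\le Cm\|T\|^2$. Since $\Pi_mf$ vanishes on $\supp\mu$, the polynomial $p$ agrees there with $T=-(v+P_m\mu)$, and $\|T\|\le2D$. Therefore
\[
\sum_{i=1}^Mp(x_i)^2\le CmD^2 .
\]
By the mean value theorem for divided differences, there is $\xi_i\in[x_i,x_{i+2j}]$ with
\[
|p''(\xi_i)|\le C(m/j)^2\big(|p(x_i)|+|p(x_{i+j})|+|p(x_{i+2j})|\big).
\]
Further, $p''(x_i)^2\le p''(\xi_i)^2+2\int_{x_i}^{x_{i+2j}}|p''p'''|\,\dd x$. The intervals $[x_i,x_{i+2j})$, $1\le i\le M$, cover the circle exactly $2j$ times, and $\|p''\|\|p'''\|\le q^5\rho$. Thus
\[
\sum_{i=1}^Mp''(x_i)^2\le C\big(j^{-4}m^5D^2+jq^5\rho\big).
\]
Combining this with \eqref{eq:mass} by the Cauchy--Schwarz inequality proves \eqref{eq:curv}.

\medskip
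\noindent{\it Step~3.} We prove the upper bound in \eqref{eq:law}. Let $w$ be the Parzen window, that is, $w(x)=1-6x^2+6|x|^3$ for $|x|\le1/2$ and $w(x)=2(1-|x|)_+^3$ otherwise. It satisfies $0\le w\le1$, $w\ge1/4$ on $[-1/2,1/2]$, and $|w(x)-1+6x^2|\le6|x|^3$ on $[-1,1]$. It is positive definite, being a multiple of the fourfold convolution of $\mathbf 1_{[-1/4,1/4]}$. Hence $w_k=w(k/m)$ are the Fourier coefficients of a nonnegative kernel, and $\sum_kw_k\hat f(k)\hat\mu(k)\ge0$. Adding this to \eqref{eq:dual} and writing $P_mf=p+v$, we obtain
\begin{equation}\label{eq:parzen}
D^2\le\sum_{|k|\le m}(w_k-1)\hat f(k)\hat\mu(k)\le\frac6{m^2}\int p''\,\dd\mu+6\epsilon^3\sqrt\rho\,D+\|v\|\Big(D^2-\sum_kw_k\hat\mu(k)^2\Big)^{1/2}.
\end{equation}
With $n'=\lfloor m/2\rfloor+1$, the kernel $K_{n'}(x)\sum_{|l|\le2}\mathrm e^{iln'x}$ is at most $5K_{n'}(x)$. Its Fourier coefficients are nonnegative and equal one for $|k|\le m$. Hence
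\[
D^2\le5[K_{n'};\mu,\mu]\le5\sum_{|k|\le m/2}\hat\mu(k)^2\le20\sum_kw_k\hat\mu(k)^2,
\]
and the last term in \eqref{eq:parzen} is at most $\sqrt{19/20}\,D^2$. We absorb it into the left-hand side and apply \eqref{eq:curv}, with $j$ a sufficiently large absolute constant. This gives
\begin{equation}\label{eq:five}
D\le C\epsilon^{5/2}\sqrt\rho ,
\end{equation}
which proves the upper bound if $1-\rho>\epsilon^5/2$.

Suppose now that $1-\rho\le\epsilon^5/2$, so that $\rho\ge1/2$, and let $\eta\le1$. From $\hat U(k)-1=-\eta^2k^2/(6n^2)+O(\eta^4k^4/n^4)$, \eqref{eq:curv} with $j=1$, and \eqref{eq:five}, we get
\[
\int(U*P_mf-P_mf)\,\dd\mu\le C\eta^2\Big(\frac1{m^2}\int|p''|\,\dd\mu+\epsilon^4D+\|v\|D\Big)\le C\eta^2\epsilon^{5/2}D .
\]
Inserting this into \eqref{eq:smooth} with $\eta=(1-\rho)^{1/5}/\epsilon$ yields $D^2\le C\epsilon(1-\rho)^{4/5}$, as required.

\medskip
\noindent{\it Step~4.} It remains to prove the lower bound in \eqref{eq:law}. First let $q=1$. As is usual for counterexamples in positive approximation \citep[cf.][]{HKY96}, we truncate a polynomial that is slightly negative near one point. Put
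\[
h=\tfrac1{10}\min\{(1-\rho)^{1/5},1/m\},\qquad T(x)=\cos h-\cos x,\qquad f_0=\max(T,0),\qquad\beta=\frac{1-\cos h}{\sqrt{2m+1}} .
\]
The definitions of $R_1^2$ and $Q_m^2$ apply to $f_0$ and are continuous in $L^2$. We have $1/4\le\|f_0\|^2\le4$ and
\[
\|f_0-P_1f_0\|^2\le\|f_0-T\|^2\le(1-\cos h)^2h/\pi\le\min\{h^5,\beta^2/9\}.
\]
In particular, $R_1^2(f_0)>\rho$. Every $S\in\mathcal M_m$ satisfies $(S-T)(0)\ge1-\cos h$. By the Cauchy--Schwarz inequality, $\|S-T\|\ge\beta$, and so $\|f_0-S\|\ge2\beta/3$. Consequently,
\[
R_1^2(f_0)-Q_m^2(f_0)\ge\beta^2/12\ge ch^4/m .
\]
A Fej\'er mean $f_1\in\mathcal F$ of $f_0$ of sufficiently high order has the same two properties, with $c$ halved.

To reach the value $\rho$ exactly, take an integer $l>2\deg f_1+m$ and let
\[
f_2(x)=f_1(x)\big(1-t+tK_J(lx)\big)\in\mathcal F,\qquad t\in[0,1].
\]
Then $P_mf_2=P_mf_1$ and $\|f_2\|^2=\|f_1\|^2\big(1+t^2(\|K_J\|^2-1)\big)$. Since $\|K_J\|\to\infty$, we can choose $J$ and $t$ such that $R_1^2(f_2)=\rho$. Passing from $f_1$ to $f_2$ multiplies both $R_1^2$ and $Q_m^2$ by $\rho/R_1^2(f_1)\ge\rho$. Hence $R_1^2(f_2)-Q_m^2(f_2)\ge c\rho h^4/m$, which is the claim for $q=1$.

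For general $q$, construct $f_2$ for the order $M=\lfloor m/q\rfloor$ and put $f(x)=f_2(qx)$. Averaging over the shifts by multiples of $2\pi/q$ is an orthogonal projection that fixes $f$ and maps $\mathcal M_m$ onto $\{S(q\,\cdot)\mid S\in\mathcal M_M\}\subset\mathcal M_m$. Therefore $Q_m^2(f)=Q_M^2(f_2)$. As $1/M\ge q/m$, the density $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:example}
R_q^2=\rho,\qquad R_{q-1}^2=R_0^2,\qquad R_q^2-Q_m^2\ge c_1\mathcal E
\end{equation}
for an absolute constant $c_1\in(0,1)$.\hfill\qed

\subsection{Proof of Corollary \ref{cor}}

For $m\ge q$, take $f$ as in \eqref{eq:example} with $\rho=\nu$. Then
\[
R_{q-1}^2=R_0^2=Q_0^2\le Q_m^2<\nu=R_q^2,
\]
so that $q_\nu^*=q$ and $m_\nu^*>m$. This proves the first claim.

If $\delta\le c_1(1-\nu)/64$, choose $m=Mq$ with $M=\lfloor(c_1/(2\delta))^{1/5}\rfloor\ge(1-\nu)^{-1/5}$. Then $\mathcal E=\nu M^{-5}$ and $Q_m^2\le(1-2\delta)\nu$. Hence $m^*_{(1-\delta)\nu}>Mq\ge c\,\delta^{-1/5}q$.

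Conversely, let $q_\nu^*=q$. By \eqref{eq:law}, $Q_m^2\ge R_q^2\,(1-C_1(q/m)^5)$ for $m\ge q$, and this is also true if $R_q^2=1$. For $m=q\lceil(C_1/\delta)^{1/5}\rceil$, the right-hand side is at least $(1-\delta)\nu$.\hfill\qed

\subsection{Proof of Proposition \ref{prop}}

We return to the norm of $L^2([-\pi,\pi])$. \citet[Section~A.1, Step~1]{DK} show that, under \eqref{eq:lin},
\[
\sqrt N\big(\hat T_{N,0}-\langle f,\phi_0\rangle,\dots,\hat T_{N,q}-\langle f,\phi_q\rangle,\hat T_N-\|f\|^2\big)
\]
converges in distribution to a centered Gaussian vector, whose linear combination with coefficients $(a_0,\dots,a_q,b)$ has variance
\[
4\pi\Big(\Big\|f\Big(\sum_{k=0}^qa_k\phi_k+2bf\Big)\Big\|^2+b^2\|f^2\|^2\Big).
\]
The squared distance to a closed convex set is continuously differentiable. Hence $p\mapsto\|\Pi_qp\|^2=\|p\|^2-\|p-\Pi_qp\|^2$ is differentiable everywhere, with gradient $2\Pi_qp$. The delta method applies with $\sum_ka_k\phi_k=2\Pi_qf/\|f\|^2$ and $b=-Q_q^2/\|f\|^2$, and gives the variance $\bar\sigma_q^2$. It is positive because $Q_q^2>0$.

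For each of the finitely many $m<m_\nu^*$, the estimator $\hat Q_m^2$ converges in probability to $Q_m^2<\nu$. Thus $\mathbb P(\hat m<m_\nu^*)\to0$. For $m=m_\nu^*$ we have $Q_m^2\ge\nu$, and therefore
\[
\mathbb P(\hat m>m)\le\mathbb P\big(\sqrt N(\hat Q_m^2-Q_m^2)\le z_\alpha\hat\sigma_m\big)\longrightarrow\alpha .
\]
\hfill\qed

\end{document}
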